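# Learning Goal-Triggered Behavior without Excitation: A $T^{2/3}$ Law for Finite Incentive Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile weight loss programs pay participants for meeting weekly goals, and personalizing these payments requires learning how each participant responds. The models used for this purpose are discontinuous, because motivation jumps when a goal is met, and their guarantees assume sufficiently exciting incentives. In this paper, we show that excitation is not needed for a broad class of such models. The class consists of hidden linear dynamics with real eigenvalues in $[0,1]$ and additive jumps triggered by linear thresholds. All parameters are unknown. Inputs come from a finite menu but are otherwise arbitrary. We prove that goal attainment over $T$ weeks can be predicted from its past with $O((T\log T)^{2/3})$ mistakes. The exponent does not depend on the dimension, and it is optimal for the class. For bounded parameters and Laplace measurement noise, the same bound holds for the cumulative truncated squared error of weight forecasts and of the least absolute deviation fit. With real-valued payments, every estimator can have linear error. Finally, under a recoverability condition, we give a randomized policy for $N$ participants that respects a hard budget proportional to $NT$. Its regret against the best fully informed policy is $O(NT/\log T)$, which is also optimal for the class.

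## 1. Introduction

Financial incentives can help people lose weight (Volpp et al. 2008), but budgets are limited and responses vary widely. Li, Mintz, Gavin, and Voils (2023) proposed to personalize incentives by fitting a behavioral model to each participant with mixed integer programming and re-optimizing payments every week. In their model, hidden motivational states decay toward a baseline and jump when a goal is met.

The theory of this approach rests on a sufficient excitation assumption, which requires the data to separate the true parameters from all others. This assumption can fail for every incentive schedule. For instance, take two participants in the model of Li et al. who differ only in their initial probability of recording calories, and for whom that probability stays above its threshold. The difference decays geometrically, so their log-likelihood ratio stays bounded. Li et al. also leave open how their method compares with the best stochastic policy.

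An interventionist needs to predict behavior and pay well, which may be possible without identifying parameters. The obstacle is discontinuity. An arbitrarily small parameter error can change whether a goal is met, and with it the later trajectory. Even a single unknown threshold on the real line can force a mistake in every round (Littlestone 1988). For this reason, guarantees for discontinuous systems usually assume a margin or smoothing noise.

In this paper, we show that neither is needed when payments come from a finite menu, such as whole dollars. Such payments can still steer a participant exponentially close to a threshold. However, they cannot produce unpredictable near-ties very often, and we determine the worst-case frequency up to logarithmic factors.

### 1.1. Clinical setting

Our motivating example is the Log2Lose trial (Voils et al. 2018). Participants could earn up to 30 dollars a week for losing weight or recording calories, and a cellular scale transmitted their weights. We use three features of this design: goals are all-or-nothing, measurements are noisy, and only finitely many payments are possible.

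### 1.2. Related literature

Our work relates to three streams of literature.

#### 1.2.1. Behavioral models and incentive design.

Aswani et al. (2019), Mintz et al. (2017), and Li et al. (2023) developed the mixed integer approach to behavioral estimation. The last two give asymptotic guarantees for incentive design under sufficient excitation. Pulick et al. (2026) study online learning of treatment recommendations when adherence is endogenous. Our budget rule is the dual descent method of online allocation (Zinkevich 2003, Balseiro et al. 2023). Exploring in long random bursts is also an established idea (Lattimore and Hutter 2011).

#### 1.2.2. Online prediction.

The closest work is that of Block et al. (2023). They obtain sublinear prediction regret for piecewise affine systems with observed states and smoothing noise, and they show that regret can be linear for unsmoothed adversarial inputs. Their matrices may vary across regions, and their algorithms are oracle-efficient. We require a common matrix and a finite menu, but we allow hidden states and need no smoothing. We use the sequential covers of Ben-David et al. (2009) and Rakhlin et al. (2015), together with standard mixture forecasts (Cesa-Bianchi and Lugosi 2006).

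#### 1.2.3. Complexity of dynamical models.

McGoff and Nobel (2020) connect consistent fitting of continuous dynamical models to zero entropy. Zero entropy is known for piecewise isometries (Buzzi 2001) and for non-expanding conformal piecewise affine maps, although it fails for general piecewise affine contractions (Kruglikov and Rypdal 2006). Lima and Ugalde (2006) bound the number of itineraries of regulatory networks polynomially under an injectivity condition. These counting results concern one autonomous map at a time. Our bound covers all parameters and all adaptively chosen inputs at once.

### 1.3. Contributions

For the model of Section 2, we make three contributions.

1. We show that $\exp(O((T\log T)^{2/3}))$ predictors reproduce the goal attainment of every participant under every input sequence (Theorem 1). This gives finite-sample estimation and prediction guarantees without excitation (Theorem 2).
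2. We show that the exponent $2/3$ is optimal for prediction, already with two states and one goal (Theorem 3). Learning can be impossible if payments are real-valued, if a state is unstable, or if the matrix switches with the goals (Proposition 3).
3. Under a recoverability condition, we show that the minimax regret of budgeted incentive design is of order $NT/\log T$ (Theorem 4). The benchmark knows every parameter and may randomize.

These results are statistical. We do not claim that our algorithms are computationally efficient.

## 2. Participant behavioral model

In week $t$, a participant has a hidden state $x_t\in\mathbb R^n$ and goal indicators $s_t\in\{0,1\}^q$, and receives an input $u_t\in U$. The weight $w_t$ is measured as $\tilde w_t$. The dynamics are

$$
\begin{aligned}
s_{t,i}&=\mathbb 1\{c_i^\top x_t\ge 0\},\quad i=1,\dots,q, & x_{t+1}&=Ax_t+b(u_t,s_t),\\
w_t&=c_0^\top x_t+d(s_t), & \tilde w_t&=w_t+\epsilon_t .
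\end{aligned}\tag{1}
$$

The whole parameter $\theta=(A,b,c_0,\dots,c_q,d,x_0)$ is unknown. A constant coordinate of $x_t$ accommodates unknown thresholds. We call $(s_0,\dots,s_T)$ the *itinerary*.

**Assumption 1.** The input set $U$ is finite.

**Assumption 2.** All eigenvalues of $A$ are real and lie in $[0,1]$.

Assumption 2 allows repeated eigenvalues, integrators, and arbitrarily slow decay. For results about noisy weights we add the following.

**Assumption 3.** The parameter lies in a known bounded set $\Theta$ whose members satisfy Assumption 2. Each $\epsilon_t$ is Laplace$(0,\sigma)$ with known $\sigma$, and is independent of everything determined up to and including the choice of $u_{t-1}$.

Inputs may otherwise be chosen by any rule, including one that depends on the hidden state.

To obtain the model of Li et al., fix the participant's reward belief at an advertised mean and set the calorie disturbances to zero. Their calorie plan is then linear in the motivational states. Let $x_t$ consist of the previous Sunday's weight, caloric preference, the two motivations, the recording probability, and a constant. The matrix $A$ is triangular with diagonal entries in $(0,1]$. There are two goals: losing weight during the week, and keeping the recording probability above its threshold. The input consists of the two payments and the observed recording indicator.

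Remark 1 treats hidden finite-valued disturbances. We do not cover their product of an evolving belief with an evolving motivation.

Throughout, $T\ge3$ and
$$\Gamma_T=(T\log T)^{2/3}.$$
Constants $C$ depend only on $n$, $q$, and $|U|$, and under Assumption 3 also on $\sigma$ and the bound on $\Theta$.

## 3. Estimation and prediction without excitation

### 3.1. Covering all itineraries

**Definition 1.** A *predictor* is a sequence of maps $\varphi_t:U^t\to\{0,1\}^q$, $t=0,\dots,T$. A set $\Phi$ of predictors is a *cover* if, for every $\theta$ satisfying Assumption 2 and every input sequence, some $\varphi\in\Phi$ satisfies $\varphi_t(u_0,\dots,u_{t-1})=s_t$ for all $t\le T$.

We treat one goal at a time and regard $e_t=(u_t,s_t)$ as an arbitrary symbol from an alphabet of size $K=2^q|U|$. A *system* $\Sigma=(A,b_1,\dots,b_K,c)$ evolves by $x_{t+1}=Ax_t+b_{e_t}$ and has labels $\mathbb 1\{c^\top x_t\ge0\}$.

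We build the cover from a protocol. A *guide*, who knows the system and its state, sends bits to a deterministic *forecaster*. The forecaster must announce the label of week $t$ after seeing $e_0,\dots,e_{t-1}$. If $L$ bits always suffice, then fixing the bit string in every possible way gives $2^L$ predictors, one of which is correct throughout.

**Proposition 1.** *Under Assumptions 1 and 2, suppose that the forecaster knows $\Sigma$ but not the initial state. Then $C\sqrt m\log m$ bits suffice to announce the first $m\ge2$ labels correctly.*

The complete proof is in the appendix, and we sketch it here. Within a block of $\sqrt m$ weeks, the symbols can shift the threshold to exponentially many positions. The gaps between these positions, however, have only $O(\sqrt m)$ orders of magnitude. With $O(\log m)$ bits, the guide can refine the forecaster's knowledge from one such order to the next, however far apart they are. Assumption 2 ensures that at most two orders are lost between blocks.

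Next we remove knowledge of $\Sigma$. The *$m$-pattern* of a state lists the label reached from it by each word of fewer than $m$ symbols. The *$m$-type* of $\Sigma$ is the set of $m$-patterns of all states in $\mathbb R^n$.

**Proposition 2.** *Under Assumption 1, there are at most $e^{Cm}$ different $m$-types.*

The guide can therefore name the type once, and then apply Proposition 1 to a representative of that type in each window of $m$ weeks. The cost is of order $m+(T/m)\sqrt m\log m$. Optimizing over $m$ gives our main result.

**Theorem 1.** *Under Assumptions 1 and 2, there is a cover with $\log|\Phi|\le C\Gamma_T$. Consequently, if $s_t$ is revealed after each week, there is a deterministic algorithm that mispredicts $s_t$ in at most $C\Gamma_T$ weeks, for every participant and every input sequence.*

In particular, for given inputs, only $e^{C\Gamma_T}$ of the $2^{q(T+1)}$ assignments of the goal indicators are feasible in the mixed integer estimation problem.

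### 3.2. Consistency from noisy weights

We now suppose that only inputs and noisy weights are observed. Let $w_t(\hat\theta)$ be the weight produced by a candidate $\hat\theta$ under the realized inputs.

For use in Section 4, we allow forecasts several weeks ahead. Fix $H\ge1$, and let cycle $k\le\lfloor T/H\rfloor$ consist of weeks $(k-1)H+1,\dots,kH$. Its *plan* $(u_{(k-1)H},\dots,u_{kH-1})$ is chosen before its first weigh-in. Weekly prediction is the case $H=1$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let the inputs be chosen by any rule.*

*(a) Let $\eta\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\hat\theta\in\Theta$ that minimizes $\sum_{t=1}^T|\tilde w_t-w_t(\hat\theta)|$ to within $\eta$ satisfies*
$$\sum_{t=1}^T\min\{1,(w_t(\hat\theta)-w_t)^2\}\le C\big(\Gamma_T+\eta+\log(1/\delta)\big).$$

*(b) There is a rule that, from the data before a cycle and any plan $\pi$, produces forecasts $\hat w_t(\pi)$ for that cycle. For the plans $\pi_k$ actually used,*
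$$\mathbb E\sum_k\ \max_{t\in\text{cycle }k}\min\{1,(\hat w_t(\pi_k)-w_t)^2\}\le C\Gamma_T .$$

The objective in part (a) is the weight term of the estimator of Li et al. Its fitted trajectory is thus consistent under any incentive policy, including one computed from the same estimates. The proof pairs the cover with a grid on $\Theta$. Once the itinerary is fixed, weights depend smoothly on the parameters.

**Remark 1.** Suppose that the input also contains a hidden i.i.d. disturbance with a known law on a finite set, such as a calorie error in whole calories. Suppose also that the observed part of the input is chosen from observed data. Then there is a density forecast whose cumulative logarithmic loss exceeds that of the forecast that knows $\theta$ by at most $C\Gamma_T$. We prove this along with Theorem 2.

### 3.3. Optimality of the rate

**Theorem 3.** *Let $n=2$, $q=1$, and $|U|=50$. There is an absolute constant $c>0$ such that the following hold for all large $T$.*

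*(a) Every cover satisfies $\log|\Phi|\ge c\,(T/\log T)^{2/3}$.*

*(b) There is an input rule based on observed goal indicators under which every randomized algorithm makes at least $c\,T^{2/3}/(\log T)^{5/3}$ expected mistakes on some participant. The participant satisfies Assumption 2 and has parameters in $[-1,1]$.*

Taking $w_t=s_t$ shows that Theorem 2(b) with $H=1$ is also optimal up to logarithmic factors.

The proof hides about $k^2$ bits in one unknown gain. In about $k^2\log k$ weeks, the inputs move the next $k/3$ bits into a slowly decaying state and read them by binary search. The slow decay rate tends to one as $T$ grows. We do not determine the optimal exponent for fixed decay rates.

The next result shows that the structural assumptions cannot simply be dropped. It adapts an example of Buzzi (2001), reproduced as Example 5 in Kruglikov and Rypdal (2006).

**Proposition 3.** *Allow any one of the following in (1): real-valued inputs, an eigenvalue equal to 2, or a matrix that depends on $s_t$ and has eigenvalues in $[0,1]$. Then there is a model with one bounded unknown parameter and predetermined inputs in which every estimator based on $\tilde w_1,\dots,\tilde w_T$ has worst-case error $\mathbb E\sum_t\min\{1,(\hat w_t-w_t)^2\}\ge c_\sigma T$, where $c_\sigma>0$.*

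## 4. Financial incentive optimization

Consider $N$ participants, each with their own parameter in $\Theta$ and independent measurement noise. In this section the interventionist chooses the entire input, and $|U|\ge2$. Input $u$ costs $\kappa(u)\in[0,1]$, and some input is free. Total cost must not exceed $G=\rho NT$ with probability one, where $\rho\in(0,1]$.

A participant's weekly reward is $R(w_t)$, for a known 1-Lipschitz function $R:\mathbb R\to[0,1]$. An example is one minus a clipped hinge loss at a target weight.

Let $\mathrm{OPT}$ be the largest total reward over weeks $1,\dots,T$ of any input sequences within the budget. Each realization of a feasible policy is such a collection of sequences. Hence $\mathrm{OPT}$ bounds the value of every stochastic adaptive policy, even one that knows all parameters. The *regret* of a policy is $\mathrm{OPT}$ minus its expected total reward.

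**Assumption 4 (recoverability).** There is a constant $\Delta$ with the following property. Take any participant, any two states $x,x'$ reachable from that participant's initial state, and any finite input sequence applied from $x$. Then some sequence of the same length applied from $x'$ earns at most $\Delta$ less reward and costs at most $\Delta$ more.

This is a form of the bounded-span condition of reinforcement learning. Some such condition is needed, since otherwise the first input could decide the whole outcome.

### 4.1. Algorithm for personalized incentive design

For large $T$, set $H=\lfloor\log T/(6\log|U|)\rfloor$ and $J=\lfloor T/H\rfloor$. Write $\kappa(\pi)$ for the cost of a plan.

**Algorithm 1.** Set $\lambda_1=0$. For cycles $k=1,\dots,J$:

1. Stop if the remaining budget is less than $NH$.
2. For each participant independently, with probability $1/H$ apply a uniformly random plan. Otherwise apply a plan maximizing $\sum_tR(\hat w_t(\pi))-\lambda_k\kappa(\pi)$, using the forecasts of Theorem 2(b).
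3. Let $C_k$ be the cohort's cost in this cycle. Let $\lambda_{k+1}$ be the projection of $\lambda_k+(C_k-G/J)/(NH\sqrt J)$ onto $[0,1/\rho]$.

Use the free input in all remaining weeks.

### 4.2. Asymptotic optimality

**Theorem 4.** *(a) Under Assumptions 1–4 and for all large $T$, Algorithm 1 never exceeds the budget and has regret at most $C'NT/\log T$. The constant $C'$ depends only on $n,q,|U|,\sigma,\rho,\Delta$, and the bound on $\Theta$.*

*(b) There is a class of participants satisfying Assumptions 1–4, with $n=q=|U|=\Delta=2$, $\rho=1$, and parameters in $[-1,1]$, on which every policy has worst-case regret at least $cNT/\log T$ for large $T$. Here $c>0$ is absolute.*

We again sketch the proof. Since $\Gamma_T$ is polynomially smaller than $T$, occasional random plans make the forecasts accurate for all plans of logarithmic length in most cycles. Recoverability limits the cost of planning one cycle at a time. For the lower bound, a participant responds only to one secret payment pattern, which is too long to find by search.

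## 5. Managerial insights

Our results are worst-case and asymptotic, and their constants are too large to guide a 24-week trial numerically. They support three qualitative points.

1. *Use a fixed payment menu.* A finite menu guarantees that fitted trajectories are consistent under any policy. An optimizer that outputs arbitrary real amounts forfeits this guarantee.
2. *Validate predictions as well as parameters.* Some motivational parameters cannot be identified even when behavior can be predicted.
3. *Randomize in order to learn.* In this model, a fully informed interventionist gains nothing from random payments. Algorithm 1 uses them to check its forecasts of plans that it would not otherwise choose.

## 6. Conclusion

We have shown that goal-triggered linear models with real eigenvalues in $[0,1]$ and a finite input menu can be learned from one trajectory without excitation. The optimal cumulative prediction error is $T^{2/3}$ up to logarithmic factors. Under recoverability, this suffices for asymptotically optimal incentives within a hard budget. Complex eigenvalues, evolving reward beliefs, and efficient computation remain open.

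## Appendix: Proofs of propositions in text

### A.1. Two lemmas

The first lemma, including its proof, is a variant of a lemma of Goemans (see Radzik 1998).

**Lemma 1.** *Let $a\in\mathbb R^M$, let $Q\ge2$ be an integer, and let $y_1,\dots,y_r\in\{-1,0,1\}^M$. If $y_i^\top a\ge Q\,y_{i+1}^\top a$ for $i<r$ and $y_r^\top a>0$, then $Q^{r-1}\le M(2QM)^M$.*

*Proof.* After changing signs of coordinates and rescaling, $a$ belongs to
$$\{v\ge0:\ (y_i-Qy_{i+1})^\top v\ge0\text{ for }i<r,\ y_r^\top v=1\}.$$
This polyhedron is nonempty and contains no line, so it has a vertex $v$. The vertex solves a nonsingular $M\times M$ integer system whose entries are at most $2Q$ in absolute value. By Cramer's rule, its coordinates are at most $(2QM)^M$. Hence $Q^{r-1}\le y_1^\top v\le M(2QM)^M$. ∎

The second lemma is a quantitative discrete form of Rolle's theorem. Related inequalities for Müntz systems appear in Borwein and Erdélyi (1995).

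**Lemma 2.** *Under Assumption 2, let $f(t)=c^\top A^tx$. For integers $0\le t_1<\dots<t_{n+1}\le m$,*
$$|f(t_{n+1})|\le(2m)^n\max_{k\le n}|f(t_k)|.$$

*Proof.* Let $S$ be the shift operator. By the Cayley–Hamilton theorem, $\prod_{i=1}^n(S-\gamma_i)f=0$ with $\gamma_i\in[0,1]$. We prove the following by induction on $n$, for any sequence with this property. If $\mu\ge0$ and $(-1)^{n+1-k}f(t_k)\ge-\mu$ for all $k\le n$, then
$$f(t_{n+1})\le\mu\sum_{i=0}^{n-1}(2m)^i.$$
Applying this to $f$ and $-f$ gives the lemma.

For $n=0$ we have $f=0$. For $n\ge1$ we may assume $f(t_{n+1})>\mu$. Put $\tilde f=(S-\gamma_n)f$. Then
$$f(t_{k+1})-\gamma_n^{\,t_{k+1}-t_k}f(t_k)=\sum_{j=t_k}^{t_{k+1}-1}\gamma_n^{\,t_{k+1}-1-j}\tilde f(j).$$
The weights on the right are nonnegative, and their sum lies in $[1,m]$.

For $k<n$, the left side multiplied by $(-1)^{n-k}$ is at least $-2\mu$. So some integer $\tau_k\in[t_k,t_{k+1})$ satisfies $(-1)^{n-k}\tilde f(\tau_k)\ge-2\mu$.

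For $k=n$, the left side is at least $f(t_{n+1})-\mu>0$. So some integer $\tau_n\in[t_n,t_{n+1})$ satisfies $\tilde f(\tau_n)\ge(f(t_{n+1})-\mu)/m$.

The induction hypothesis gives $\tilde f(\tau_n)\le2\mu\sum_{i=0}^{n-2}(2m)^i$, and the claim follows. ∎

### A.2. Proof of Proposition 1

Let $g=\max\{n,\lceil\sqrt m\rceil\}$ and $Q=(4g)^n$. Cover the $m$ weeks by at most $g$ consecutive blocks of length $g$.

In a block starting at week $a$, put $z_j=c^\top A^jx_a$ for $0\le j<g$. Given the past symbols, $z_j$ is a known affine function of $x_0$. The label of week $a+j$ is $\mathbb 1\{z_j\ge o\}$, where
$$o=-\sum_{i<j}c^\top A^{j-1-i}b_{e_{a+i}}.$$
The forecaster knows this *offset* when the label is due. Let $O_j$ be the finite set of its possible values. This set is the same in every block.

**Scales.** Let $\mathcal D$ be the set of nonnegative differences between two elements of the same $O_j$, over all $j<g$. Set $\delta_0=\infty$, and let $\delta_{r+1}$ be the largest element of $\mathcal D$ that is at most $\delta_r/Q$. Stop at the first $r^*$ with $\delta_{r^*+1}=0$.

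Every element of $\mathcal D$ is a $\{-1,0,1\}$-combination of the $Kg$ numbers $c^\top A^ib_e$ with $i<g$. Lemma 1 with $M=Kg$ therefore gives $r^*\le Cg$.

**Rounds.** The guide sends results of tests of the form $z_j\ge p$. Let $V$ be the set of initial states consistent with all results sent so far. An index $j$ is *settled* if $\mathbb 1\{z_j\ge o\}$ is constant on $V$ for every $o\in O_j$. It has *precision $r$* if $z_j(V)$ has diameter at most $\delta_r/Q$.

Suppose that every unsettled index has precision $r\le r^*$. For an unsettled $j$, consider the offsets whose labels are not constant on $V$. Any two of them differ by at most $\delta_r/Q$, and hence by at most $\delta_{r+1}$. Let $p_j$ be the smallest of them. In *round $r+1$*, the guide sends the results of the tests
$$z_j\ge p_j+i\,\delta_{r+1}/Q,\qquad i=0,\dots,Q,\quad j\text{ unsettled}.$$
If the first test for $j$ fails or the last one succeeds, then $j$ becomes settled. Otherwise $j$ has precision $r+1$. Round $r^*+1$ settles every index, because its first and last tests coincide.

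A round involves at most $g(Q+1)$ halfspaces in $\mathbb R^n$, all known to the forecaster. They produce at most $(g(Q+1)+1)^n$ result vectors. So a round costs at most $C\log g$ bits.

**Blocks.** Each block begins with a level $r_0\le r^*$ such that all its indices have precision $r_0$. In the first block, $r_0=0$. Perform rounds $r_0+1,r_0+2,\dots$, and stop after the first round $r_1$ that leaves fewer than $n$ indices unsettled. The guide sends the labels of those indices directly when they are due. The forecaster can determine all other labels in the block.

Just before round $r_1$, at least $n$ indices had precision $r_1-1$. They retain it as $V$ shrinks. For $x,x'\in V$, the sequence $f(j)=c^\top A^{a+j}(x-x')$ is thus bounded in absolute value by $\delta_{r_1-1}/Q$ at $n$ indices below $g$. If $r_1\ge2$, Lemma 2 with horizon $2g$ gives
$$|f(g+j)|\le\delta_{r_1-1}\le\delta_{r_1-2}/Q,\qquad 0\le j<g.$$
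The number $f(g+j)$ is the difference between the values of $z_j$ at $x$ and $x'$ in the next block. That block can therefore begin at level $r_0'=\max\{r_1-2,0\}\le r^*$.

A block uses $r_1-r_0\le r_0'-r_0+2$ rounds. Summing over blocks gives at most $r^*+2g$ rounds. The total number of bits is at most $C(r^*+2g)\log g+ng\le C\sqrt m\log m$. ∎

### A.3. Proof of Proposition 2

There are at most $K^m$ words of fewer than $m$ symbols. The label reached from $x$ by a word $\omega$ is $\mathbb 1\{F_\omega(x)\ge0\}$, where $F_\omega$ is affine. Its coefficients are polynomials of degree at most $m+1$ in the $D=n^2+nK+n$ entries of $\Sigma$.

A candidate pattern selects, for each word, one of the convex sets $\{F_\omega\ge0\}$ and $\{F_\omega<0\}$. By Helly's theorem, the pattern occurs if and only if every $n+1$ of the selected sets intersect.

By the Tarski–Seidenberg theorem, feasibility of $n+1$ weak or strict linear inequalities in $n$ unknowns is determined by the signs of finitely many polynomials in their coefficients. The number and degrees of these polynomials depend only on $n$. Hence the $m$-type is determined by the signs of at most $CK^{m(n+1)}$ polynomials of degree at most $Cm$ in $D$ variables.

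We now apply Warren's theorem (Warren 1968, Pollack and Roy 1993). It states that $P\ge D$ real polynomials of degree at most $\ell$ in $D$ variables have at most $(C_0\ell P/D)^D$ sign vectors in $\{-,0,+\}^P$, where $C_0$ is absolute. This gives at most $e^{Cm}$ types. ∎

### A.4. Proof of Theorem 1

Let $m=\lceil\Gamma_T\rceil$. For each $m$-type attained by a system satisfying Assumption 2, fix one such system $\Sigma'$ as its representative. The guide first names the type of the true system, using at most $Cm$ bits.

At the start of each window of $m$ weeks, the guide selects a state $x'$ whose $m$-pattern under $\Sigma'$ equals that of the true current state under the true system. The two systems then produce the same labels throughout the window, whatever the symbols. The parties apply Proposition 1 to $\Sigma'$ and $x'$. The total number of bits is at most
$$Cm+\lceil(T+1)/m\rceil\,C\sqrt m\log m\le C\Gamma_T.$$

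Run this protocol for the $q$ goals in parallel. After announcing $s_t$ and seeing $u_t$, the forecaster knows the symbol $e_t$. Fixing the $q$ bit strings, padded to a common length, therefore defines a predictor. On runs where the strings are not valid messages, let it output zeros. These predictors form the required cover.

For the mistake bound, predict by plurality vote among the predictors that have been correct so far. Each mistake removes at least half of them, and one is never removed. ∎

### A.5. Proof of Theorem 2 and Remark 1

**A cover for weights.** By Schur triangularization, $\|A^t\|\le C(t+1)^n$ on $\Theta$. Also,
$$A^t-\bar A^t=\sum_{i<t}A^i(A-\bar A)\bar A^{t-1-i}.$$
With the inputs and itinerary held fixed, each $w_t$ with $t\le T$ is therefore Lipschitz on $\Theta$, with a constant polynomial in $T$.

Choose a net in $\Theta$, of size polynomial in $T$, that is fine enough to approximate these weights within $1/T$. Pair each net point with each $\varphi\in\Phi$, and run (1) with the itinerary supplied by $\varphi$. This gives a family $\mathcal F$ of real-valued predictors $f_t(u_0,\dots,u_{t-1})$ with $\log|\mathcal F|\le C\Gamma_T$. For every parameter in $\Theta$ and every input sequence, some $f\in\mathcal F$ tracks all $T$ weights within $1/T$.

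**Part (a).** For $f\in\mathcal F$, put
$$z_t=\frac{|f_t-w_t|}{2\sigma},\qquad X_t=\frac{|\tilde w_t-w_t|-|\tilde w_t-f_t|}{2\sigma}.$$
Integrating against the Laplace density gives $\mathbb E[e^{X_t}\mid\text{past}]=(1+z_t)e^{-z_t}$. Let $\psi(z)=z-\log(1+z)$. Then $\exp\sum_t(X_t+\psi(z_t))$ has mean one. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\sum_t\psi(z_t)\le\log(|\mathcal F|/\delta)-\sum_tX_t\qquad\text{for all }f\in\mathcal F.$$

Choose $f$ to track $\hat\theta$ on the realized inputs. Near-optimality of $\hat\theta$ gives $-\sum_tX_t\le(\eta+1)/(2\sigma)$. Since $\psi(z)\ge z^2/(2+2z)$, the claimed bound holds for $f$. It follows for $\hat\theta$ because $|f_t-w_t(\hat\theta)|\le1/T$.

**Part (b).** Let $p$ be the Laplace density. At the start of a cycle, weight each $f\in\mathcal F$ in proportion to $\prod_tp(\tilde w_t-f_t)$ over past weeks. For a plan $\pi$, these weights define a mixture of product Laplace laws for the cycle's measurements. Let $\hat w_t(\pi)$ be the median of its marginal for week $t$.

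Let $\hat P_k$ be this mixture for the plan used in cycle $k$, and let $P_k$ be the true conditional law. The product of the mixture densities telescopes, over the weeks in complete cycles, to
$$\frac1{|\mathcal F|}\sum_f\prod_tp(\tilde w_t-f_t)\ \ge\ \frac{e^{-1/\sigma}}{|\mathcal F|}\prod_tp(\tilde w_t-w_t).\tag{2}$$
Taking logarithms and expectations gives
$$\mathbb E\sum_k\mathrm{KL}(P_k\|\hat P_k)\le\log|\mathcal F|+1/\sigma.$$

For each week $t$ of cycle $k$, the probabilities of the event $\{\tilde w_t\le\hat w_t\}$ under $P_k$ and $\hat P_k$ differ by $\frac12(1-e^{-|\hat w_t-w_t|/\sigma})$. By Pinsker's inequality,
$$\min\{1,(\hat w_t-w_t)^2\}\le C\,\mathrm{KL}(P_k\|\hat P_k).$$
This proves (b).

**Remark 1.** Inequality (2) with $H=1$ holds for every hidden disturbance sequence. Average it over these sequences. The left side becomes the joint density of a sequential forecast that does not use $\theta$. The right side becomes $e^{-1/\sigma}/|\mathcal F|$ times the true likelihood. Taking logarithms gives the claim. ∎

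### A.6. Proof of Theorem 3

Let $k$ be large, $h=\lfloor k/3\rfloor$, and $\gamma=(2/3)^{1/k}$.

**Encoding.** The polynomial $3X^k-2$ is irreducible by Eisenstein's criterion. Hence the $2^k$ sums $\sum_{i<k}a_i\gamma^i$ with $a_i\in\{0,1\}$ are distinct points of $[0,k]$. By the pigeonhole principle, there is a polynomial $p$ of degree less than $k$, with coefficients in $\{-1,0,1\}$, such that
$$0<\beta:=p(\gamma)\le k/(2^k-1).$$

For digits $D_0,\dots,D_{k-1}\in\{0,\dots,2^h-1\}$, let $\alpha=\sum_jD_j\beta^j$. For $0\le i<k$, define
$$P_i=p^{k-i},\qquad Q_i=\sum_{j<i}D_j\,p^{k-i+j}.$$
These integer polynomials depend only on $D_0,\dots,D_{i-1}$. Each has degree at most $k^2$, and its absolute coefficients sum to at most $(4k)^k$. For large $k$,
$$\beta^{-k}\big(\alpha P_i(\gamma)-Q_i(\gamma)\big)=\sum_{j\ge i}D_j\beta^{j-i}\in[D_i,D_i+\tfrac18].\tag{3}$$

**Bounded coefficients.** Let $r=\lceil k\log(4k)/\log(3/2)\rceil$ and $\ell=k^2+kr+1$. We claim that for each $P\in\{P_i,Q_i\}$ there is a polynomial $\tilde P$ of degree less than $\ell$, with coefficients in $\{-2,\dots,2\}$, such that $\tilde P(\gamma)=(2/3)^rP(\gamma)$.

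By treating the positive and negative parts separately, it suffices to obtain coefficients in $\{0,1,2\}$ when $P$ has nonnegative coefficients. Start from $X^{kr}P$, whose value at $\gamma$ is $(2/3)^rP(\gamma)\le1$. Whenever some $X^j$ with $j\ge k$ has coefficient at least 3, replace $3X^j$ by $2X^{j-k}$. This preserves the value at $\gamma$ and lowers the coefficient sum, so the process ends. The coefficients with $j\ge k$ are then at most 2. Those with $j<k$ are at most 1, because $\gamma^j>2/3$ and the total value is at most 1.

**Participants.** Inputs are triples $(a,a',a'')\in\{-2,\dots,2\}^2\times\{0,1\}$. Starting from zero, let
$$y_{t+1}=\gamma y_t+(3/2)^r\beta^{-k}(\alpha a_t-a'_t),\qquad z_{t+1}=\tfrac12z_t+2^{h-1}a''_t,$$
and let $s_t=\mathbb 1\{y_t\ge z_t\}$. There are $2^{kh}$ choices of digits. Multiplying all gains by a common small positive number places the parameters in $[-1,1]$ without changing any itinerary.

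**Input rule.** Stage $i$ determines $D_i$, given the earlier digits. It starts with $y\in[0,2^h]$.

First, spend $\ell$ weeks feeding the coefficients of $\tilde P_i$ and $\tilde Q_i$ as $a_t$ and $a'_t$, from degree $\ell-1$ down to degree 0. The old value of $y$ contributes between 0 and $2^h\gamma^\ell\le1/8$. By (3), we now have $y\in[D_i,D_i+1/4]$.

Next, set $a_t=a_t'=0$ and make $h$ queries of $3k$ weeks each. Since $z$ always lies in $[0,2^h]$, feeding $3k$ binary digits places it within $2^{h-3k}$ of any chosen point of $[0,2^h)$.

Consider a query that ends $\tau\le3kh\le k^2$ weeks after loading. To test whether $D_i\ge v$, for an integer $1\le v<2^h$, aim $z$ at $\gamma^\tau(v-1/2)$. At that time $y\in\gamma^\tau[D_i,D_i+1/4]$, and
$$2^{h-3k}<\tfrac14(2/3)^k\le\tfrac14\gamma^\tau.$$
So the goal is met exactly when $D_i\ge v$. Binary search determines $D_i$ in $h$ queries and leaves $y\in[0,2^h]$.

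**Conclusion.** The $k$ stages take $O(k^3\log k)$ weeks. We can therefore take $k$ of order $(T/\log T)^{1/3}$, and the $2^{kh}$ participants have distinct itineraries under this rule. A predictor and the input rule together determine one itinerary. Hence a cover has at least $2^{kh}$ members, which proves (a).

For (b), draw the digits uniformly. Let $\mu_t$ be the probability of a mistake in week $t$, let $M=\sum_t\mu_t$, and let $\mathsf H$ be the binary entropy function. The itinerary has entropy $kh$ bits. The chain rule, Fano's inequality, and concavity give
$$kh\le\sum_{t=0}^T\mathsf H(\mu_t)\le M\log_2\frac{e(T+1)}{M}.$$
Thus $M\ge c\,kh/\log T$, which proves (b). ∎

### A.7. Proof of Proposition 3

Let $s_t=\mathbb 1\{x_t\ge0\}$, $w_t=s_t$, and
$$x_{t+1}=\tfrac12x_t+u_t(1-2s_t),\qquad u_t=4^{-t-1}.$$
Then $y_t=4^tx_t$ satisfies $y_{t+1}=2y_t+1-2s_t$, which is the doubling map on $[-1,1)$. If $x_0$ is uniform on this interval, the $s_t$ are independent fair bits.

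Given all measurements, each value of $s_t$ has posterior probability at least $1/(1+e^{1/\sigma})$. Every estimate of $w_t$ therefore errs by at least $1/2$ with at least this probability. This proves the claim for real-valued inputs.

Using $y_t$ as the state gives an example with eigenvalue 2 and no inputs. Using $(x_t,u_t)$ as the state gives an example with no inputs whose matrix depends on $s_t$ and has eigenvalues $1/2$ and $1/4$. ∎

### A.8. Proof of Theorem 4

**Part (a).** A cycle costs at most $NH$, so Step 1 enforces the budget. Let $\tau\le J$ be the number of cycles that are run.

*Forecast errors.* For one participant, let $E_k$ be the maximum of $\min\{1,|\hat w_t(\pi)-w_t(\pi)|\}$ over all plans and weeks of cycle $k$. Here $w_t(\pi)$ is the true weight under plan $\pi$. The value $E_k$ is determined before the plan is drawn. If the cycle is run, a maximizing plan is used with conditional probability at least $1/(H|U|^H)$. Theorem 2(b) gives
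$$\mathbb E\sum_{k\le\tau}E_k^2\le CH|U|^H\Gamma_T\le CHT^{1/6}\Gamma_T.$$
By the Cauchy–Schwarz inequality, $\mathbb E\sum_{k\le\tau}HE_k=O(T^{11/12}\log^2T)$.

Let $R_k$ be the cohort's reward in cycle $k$. Let $W_k$ be the largest reward minus $\lambda_k$ times cost attainable in that cycle from the current states. Define
$$Z=\sum_{k\le\tau}(W_k-R_k+\lambda_kC_k).$$
In a cycle, a participant whose plan is optimized contributes at most $2HE_k$ to $Z$. A participant whose plan is random contributes at most $(1+1/\rho)H$, and this occurs with probability $1/H$. Hence
$$\mathbb EZ=O\big(NJ+NT^{11/12}\log^2T\big)=O(NT/\log T).$$

*Comparison with the optimum.* The $J$ cycles of an optimal solution earn at least $\mathrm{OPT}-NH$ and cost at most $G$. One of them therefore has reward minus $\lambda_k$ times cost at least $(\mathrm{OPT}-NH-\lambda_kG)/J$. Applying Assumption 4 to each participant gives
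$$W_k\ge\frac{\mathrm{OPT}-NH-\lambda_kG}{J}-N\Delta(1+1/\rho).$$
Summing over cycles,
$$\sum_{k\le\tau}R_k\ge\frac\tau J\,\mathrm{OPT}+\sum_{k\le\tau}\lambda_k\Big(C_k-\frac GJ\Big)-Z-O(NH+NJ).\tag{4}$$

*Prices.* Put $g_k=(C_k-G/J)/(NH)$, so that $|g_k|\le2$. For every $\lambda\in[0,1/\rho]$, Step 3 gives
$$(\lambda_{k+1}-\lambda)^2\le(\lambda_k-\lambda)^2+2g_k(\lambda_k-\lambda)/\sqrt J+4/J.$$
Summing this inequality yields
$$\sum_{k\le\tau}\lambda_k\Big(C_k-\frac GJ\Big)\ge\lambda\sum_{k\le\tau}\Big(C_k-\frac GJ\Big)-O(NH\sqrt J).$$

If $\tau=J$, take $\lambda=0$. If $\tau<J$, then $\sum_{k\le\tau}C_k>G-NH$, and we take $\lambda=1/\rho$. Since $\mathrm{OPT}\le NT=G/\rho$, the first term on the right is then at least $(1-\tau/J)\mathrm{OPT}-NH/\rho$.

In both cases, (4) shows that the total reward is at least $\mathrm{OPT}-Z-O(NH\sqrt J+NJ)$. Taking expectations proves (a).

**Part (b).** Let $U=\{0,1\}$, $\kappa(u)=u$, and $R(w)=\min\{1,\max\{0,w\}\}$. Let $x_0=0$ and $x_{t+1}=(x_t+u_t)/2$, with a second, constant coordinate for the thresholds. Put $\ell=\lceil2\log_2T\rceil$.

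For an $\ell$-bit integer $v$, take the goals $x_t\ge v2^{-\ell}$ and $x_t\ge(v+1)2^{-\ell}$. Let $w_t=1$ if only the first goal is met, and $w_t=0$ otherwise. A reward is earned exactly when $u_{t-1},\dots,u_{t-\ell}$ are the binary digits of $v$, where inputs before week 0 count as zeros.

Restrict $v$ to words with no period of length at most $\ell/2$. For large $T$, there are at least $2^\ell-2^{\ell/2+1}\ge T^2/2$ such words. Rewards are then more than $\ell/2$ weeks apart. Copying an input sequence from a different reachable state changes only the rewards of the first $\ell-1$ weeks, so at most two are lost. Thus Assumption 4 holds with $\Delta=2$. Repeating each participant's word gives $\mathrm{OPT}\ge N\lfloor T/\ell\rfloor$.

Draw the participants' words independently and uniformly. Fix one participant, and condition on the other words, all noise, and the policy's randomization. Run the policy with this participant's output replaced by zero. The resulting inputs contain at most $T$ windows of length $\ell$. Unless the participant's word is among them, the true run is identical and earns nothing from this participant.

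The exception has probability at most $2/T$, so the expected reward per participant is at most 2. Some choice of words therefore gives regret at least $N(\lfloor T/\ell\rfloor-2)$. ∎
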